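# Pointwise and uniform convergence of kernel density estimators with unconstrained cross validation bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multivariate kernel density estimator whose bandwidth minimizes the least squares cross validation criterion over all scalars, all vectors or all matrices. For every square integrable density, it converges almost surely at each point where kernel smoothing recovers the density. With scalar or vector bandwidths this gives convergence almost everywhere. For a uniformly continuous density, the estimator converges uniformly if and only if doubling the sample size lowers the optimal mean integrated squared error by $o(1/\log n)$. We deduce the exact modulus of continuity that guarantees uniform convergence, and show that it depends on the moments of the density. For some rougher densities, every bandwidth selector that is optimal in $L_2$ up to a constant is inconsistent in sup-norm. A data based truncation removes this conflict.

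**keywords.** multivariate kernel density estimator, random bandwidth, cross validation, strong consistency.

## 1 Introduction

Let $X_1,X_2,\ldots$ be i.i.d. with density $f$ on $\mathbb R^d$. For an invertible matrix $H$ and a function $G$, write $|H|=|\det H|$ and $G_H(z)=|H|^{-1}G(H^{-1}z)$. The kernel density estimator (KDE) with kernel $K$ and bandwidth $H$ is
$$\hat f_{n,H}(x)=\frac1n\sum_{i=1}^nK_H(x-X_i).$$
The least squares cross validation criterion of Rudemo (1982) and Bowman (1984) is
$$CV_n(H)=\int\hat f_{n,H}^2-\frac{2}{n(n-1)}\sum_{i\ne j}K_H(X_i-X_j).$$
We minimize it over a set $\mathcal G$, which is one of the following:

- all $hI$ with $h>0$ (scalar bandwidths);
- all diagonal matrices with positive diagonal (vector bandwidths, as in Sain et al. (1994));
- all invertible matrices (matrix bandwidths, as in Duong and Hazelton (2005)).

Let $\hat H_n$ be a measurable minimizer, chosen arbitrarily if there is none, and put $\hat f_n=\hat f_{n,\hat H_n}$.

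Stone (1984) proved that cross validation over all bandwidth vectors is asymptotically optimal for the integrated squared error, when $f$ and its marginals are bounded. Results on pointwise and uniform convergence need information on the size of the bandwidth. For scalar bandwidths tending to zero, Devroye and Penrod (1984) obtained strong pointwise consistency when $n|\hat H_n|/\log\log n\to\infty$. Einmahl and Mason (2005) obtained uniform consistency when $n|\hat H_n|/\log n\to\infty$. For smooth densities the order of the cross validation bandwidth is known (Hall and Marron (1987), Sain et al. (1994)). For general densities both growth conditions can fail, as we shall see.

Dutta and Saha (2017) proved pointwise and uniform convergence when the bandwidth vector is confined to a rectangle of order $n^{-1/(d+4)}$. They assumed bounded partial derivatives and, for uniform convergence, a moment of order $\gamma>0$. In their Remark 1(iii) they left open the case of unconstrained optimization.

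In this paper we determine when the unconstrained estimator converges. Strong pointwise consistency needs no global smoothness (Theorem 1). Uniform consistency does, and we give a necessary and sufficient condition for each density (Theorem 2) and for each smoothness and moment class (Theorem 3). The failure of uniform consistency is shared by all selectors that are optimal in $L_2$ (Theorem 4), but it can be repaired (Theorem 5). To our knowledge these results are new even for $d=1$.

The main idea behind Theorem 1 is a counting argument. Doubling a bandwidth in one direction halves the integrated variance. At a minimizer this gain must be offset by bias, so $f$ has Fourier energy at the corresponding frequencies. The total energy is finite. Hence, over all sample sizes together, only polynomially many (in $N$) essentially different bandwidths can be selected with $n|\hat H_n|$ of order $N$.

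### 1.1 Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Put $R=\int K^2$, $f_H=K_H*f$ and
$$ISE_n(H)=\|\hat f_{n,H}-f\|_2^2,\qquad M_n=\inf_{H\in\mathcal G}E\,ISE_n(H),\qquad \Delta_n=M_n-M_{2n}.$$
Positive constants $c,C$ may change from line to line. They may depend on $d,K,f$ and other quantities held fixed, but not on the sample size or the bandwidth. The following assumptions are in force throughout.

**Assumption 1:** $K$ is an even Lipschitz density, and $K(z)+\|\nabla K(z)\|\le C(1+\|z\|)^{-d-2}$ almost everywhere.

**Assumption 2:** Let $\mathcal K$ be the class of functions $z\mapsto G(Az+b)$, where $G\in\{K,K*K\}$, $A$ is a $d\times d$ matrix and $b\in\mathbb R^d$. For every probability measure $Q$ and $0<\epsilon\le1/2$, $\mathcal K$ is covered by at most $\epsilon^{-C}$ balls of radius $\epsilon$ in $L_1(Q)$.

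Assumption 2 is the usual Vapnik–Chervonenkis type condition (Nolan and Pollard (1987), Giné and Guillou (2002)). It holds for radially nonincreasing kernels and for products of symmetric unimodal kernels, since the members of $\mathcal K$ are then products of boundedly many monotone functions of quadratic polynomials. The Gaussian, Epanechnikov and biweight kernels satisfy both assumptions, in spherical or product form.

If $K$ is supported in a ball centred at $0$, let $W$ be the indicator of the ball of twice that radius. Otherwise let $W(z)=(1+\|z\|)^{-d-1}$. In both cases $K\le CW$. We call $x$ a *regular point* of $f$ if
$$\int W_H(z)\,|f(x-z)-f(x)|\,dz\to0\quad\text{as }\|H\|\to0,\ H\in\mathcal G .$$

## 2 Main results

### 2.1 Pointwise convergence

**Theorem 1.** *Let $f\in L_2$. Almost surely, $CV_n$ attains its minimum for all large $n$, $\|\hat H_n\|\to0$ and $N_n:=n|\hat H_n|\to\infty$. At every regular point $x$, almost surely,*
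$$\hat f_n(x)-f_{\hat H_n}(x)=O\Big(\sqrt{\log N_n/N_n}\Big)\qquad\text{and}\qquad \hat f_n(x)\to f(x).$$

**Corollary 1.** *Let $f\in L_2$.*

*(i) If $f$ is bounded or $K$ has compact support, then $\hat f_n(x)\to f(x)$ almost surely at every continuity point $x$.*

*(ii) For scalar or vector bandwidths, with probability one $\hat f_n\to f$ almost everywhere.*

The exponent 2 cannot be lowered.

**Proposition 1.** *Let $d=1$ and $1\le q<2$. There is a density $f\in L_q$, positive and continuous on $(0,1)$, such that $\hat f_n(x)\to0$ in probability for every $x\in(0,1)$.*

**Remark 1.** (i) Theorem 1 does not follow from the criterion of Devroye and Penrod (1984). Take $\gamma=\infty$ and $\omega(t)=1/\log\log\log(1/t)$ near $0$ in the proof of Theorem 3. With Lemma 3 this gives a continuous, compactly supported density for which, almost surely, $N_n\le C(\log\log\log n)^2$ infinitely often.

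(ii) Devroye (1989) discovered that a strong pole makes cross validation inconsistent in $L_1$. Proposition 1 uses the same mechanism with a pole just outside $L_2$.

### 2.2 Uniform convergence

**Theorem 2.** *Let $f$ be uniformly continuous. The following are equivalent.*

*(a) $\|\hat f_n-f\|_\infty\to0$ in probability.*

*(b) $\sum_nP(\|\hat f_n-f\|_\infty>\epsilon)<\infty$ for every $\epsilon>0$.*

*(c) $(M_n-M_{2n})\log n\to0$.*

Condition (c) can fail only at rare sample sizes.

**Corollary 2.** *For every uniformly continuous $f$ there is a nonrandom set $\mathcal E\subset\{2,3,\ldots\}$ with $\sum_{n\in\mathcal E}1/(n\log n)<\infty$, such that $\|\hat f_n-f\|_\infty\to0$ almost surely as $n\to\infty$ outside $\mathcal E$.*

Let $\omega$ be continuous, concave and increasing on $[0,\infty)$, with $\omega(0)=0$. For $0\le\gamma<\infty$, let $\mathcal P(\omega,\gamma)$ be the set of densities with $\int\|x\|^\gamma f(x)dx<\infty$ and $|f(x)-f(y)|\le C\omega(\|x-y\|)$ for some $C$. For $\gamma=\infty$, replace the moment condition by compact support. Put
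$$\kappa=\frac{d+\gamma}{d+2\gamma}\quad(\kappa=1/2\text{ if }\gamma=\infty),\qquad \ell=\limsup_{t\downarrow0}\ \omega(t)\,\{\log(1/t)\}^{\kappa}.$$

**Theorem 3.** *For $\gamma<\infty$, statements (a)–(c) hold for all $f\in\mathcal P(\omega,\gamma)$ if and only if $\ell<\infty$. For $\gamma=\infty$, they hold for all $f\in\mathcal P(\omega,\infty)$ if and only if $\ell=0$.*

The obstruction is not special to cross validation.

**Theorem 4.** *Let $0\le\gamma\le\infty$ and $\ell=\infty$. There are $f\in\mathcal P(\omega,\gamma)$ and a subsequence of sample sizes with the following property. If $\tilde H_n\in\mathcal G$ is any random bandwidth with $ISE_n(\tilde H_n)=O_P(M_n)$, then $\|\hat f_{n,\tilde H_n}-f\|_\infty\to\infty$ in probability along the subsequence.*

By Markov's inequality $\inf_HISE_n(H)=O_P(M_n)$. So Theorem 4 covers every selector whose integrated squared error is within a constant factor of the best one, even a selector that knows $f$.

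Both goals can be met by an estimator that is not a KDE with a single bandwidth. Let $\tilde f_n$ be the KDE with bandwidth $n^{-1/(2d)}I$. Let $f_n^\delta(x)$ be the point of $[\tilde f_n(x)-\delta,\tilde f_n(x)+\delta]$ nearest to $\hat f_n(x)$. Using $m=\lceil\sqrt n\rceil$ further observations, put
$$\Gamma(g)=\int g^2-\frac2m\sum_{i=1}^mg(X_{n+i}).$$
Let $\hat\delta$ be the least $\delta\in\{1/n,2/n,\ldots\}$ with $\Gamma(f_n^\delta)\le\Gamma(\hat f_n)+(\log n)^{-3}$. Define $f_n^*=\hat f_n$ if $N_n\ge(\log n)^2$, and $f_n^*=f_n^{\hat\delta}$ otherwise.

**Theorem 5.** *For every uniformly continuous $f$, almost surely,*
$$\|f_n^*-f\|_\infty\to0\qquad\text{and}\qquad\|f_n^*-f\|_2\le(1+o(1))\|\hat f_n-f\|_2 .$$

**Remark 2.** (i) Theorem 3 with $\gamma=0$ covers every Hölder continuous density. So for our kernels, the complete convergence in Corollary 1 of Dutta and Saha (2017) holds with no constraint on the bandwidth and no moment condition. Moments do matter for rough densities, because oscillations far out in the tails can shrink the bandwidth used at the mode.

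(ii) Independence cannot be replaced by geometric strong mixing alone. Let a Markov chain repeat its value with probability close to one, and otherwise draw afresh from $f$. If $R<2K(0)$, the ties make $CV_n(hI)\to-\infty$ as $h\to0$, for large $n$. This effect of ties is well known (Silverman (1986)).

(iii) We do not study the speed at which the error probabilities decay. We also leave open whether Corollary 1(ii) holds for matrix bandwidths.

## 3 Proofs

Except in Proposition 1, $f\in L_2$. Note that a uniformly continuous density is bounded. Put
$$B(H)=\|f_H-f\|_2^2,\qquad V_n(H)=\frac R{n|H|},\qquad J_n=B+V_n,\qquad \hat V_n=V_n(\hat H_n).$$
Let $\varphi$ and $\varphi_f$ be the characteristic functions of $K$ and $f$. Put $\Phi=(1-\varphi)^2$ and $\mu(d\xi)=(2\pi)^{-d}|\varphi_f(\xi)|^2d\xi$. Then $\mu$ has total mass $\|f\|_2^2$, and
$$B(H)=\int\Phi(H^T\xi)\,\mu(d\xi).\tag{3.1}$$
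The function $\Phi$ is bounded and continuous, vanishes at $0$, and is bounded away from zero outside every neighbourhood of $0$. Since $E\,ISE_n(H)=J_n(H)-\|f_H\|_2^2/n$,
$$M_n\le\inf_{\mathcal G}J_n\le M_n+\|f\|_2^2/n.\tag{3.2}$$
The sequence $M_n$ is nonincreasing, and the choice $H=n^{-1/(2d)}I$ shows that $M_n\to0$.

A *$\delta$-net* of $\mathcal S\subset\mathcal G$ is a subset $\mathcal N\subset\mathcal S$ such that each $H\in\mathcal S$ satisfies $\|H_0^{-1}H-I\|\le\delta$ for some $H_0\in\mathcal N$. If $\delta\le1/(2d)$, Assumption 1 gives for such a pair
$$1/2\le|H|/|H_0|\le2,\qquad|K_H-K_{H_0}|\le C\delta\,W_{H_0}.\tag{3.3}$$
We also use the following fact, for $\delta\le1$.

**(N)** If there is $H_*$ with $\|H_*^{-1}H\|\le\Lambda$ and $\|H^{-1}H_*\|\le\Lambda$ for all $H\in\mathcal S$, then $\mathcal S$ has a $\delta$-net with at most $(C\Lambda^2/\delta)^{d^2}$ elements.

To see this, take a maximal $\delta/\Lambda$-separated subset of $\{H_*^{-1}H:H\in\mathcal S\}$. When applying (N) we use the inequality $\|H^{-1}\|\le\|H\|^{d-1}/|H|$. By continuity, all suprema below may be taken over countable sets.

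### 3.1 Lemmas and their proofs

Lemmas 1–3 locate $\hat H_n$. Lemma 1 is a version of the bound of Einmahl and Mason (2005), and Lemma 2 follows the U-process approach of Nolan and Pollard (1987). Lemma 4 is the counting argument. Lemmas 5 and 6 give the negative results.

In the first two lemmas $n\ge8$ and $p=\log n$, so that
$$P(|Y|>e^3\|Y\|_{L_p})\le n^{-3}\tag{3.4}$$
for any random variable $Y$. Let $\varepsilon_i,\varepsilon_j'$ be independent random signs. Suppose that a set of vectors $(a_i)_{i\le n}$, or of arrays $(a_{ij})_{i,j\le n}$, has a subset of at most $n^C$ elements that is $n^{-1}$-dense in the $\ell_1$ norm. Since $(n^C)^{1/p}=e^C$, Khintchine's inequality, used once or twice, gives
$$\begin{aligned}\Big\|\sup_a\Big|\sum_i\varepsilon_ia_i\Big|\Big\|_{L_p}&\le n^{-1}+C\sqrt p\,\sup_a\Big(\sum_i a_i^2\Big)^{1/2},\\ \Big\|\sup_a\Big|\sum_{i,j}\varepsilon_i\varepsilon_j'a_{ij}\Big|\Big\|_{L_p}&\le n^{-1}+Cp\,\sup_a\Big(\sum_{i,j} a_{ij}^2\Big)^{1/2}.\end{aligned}\tag{3.5}$$

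**Lemma 1.** *(i) Let $Z_1,\ldots,Z_n$ be i.i.d., and let $\mathcal F\subset\mathcal K$ satisfy $\sup_{\mathcal F}Eg(Z_1)\le w$. Then*
$$\Big\|\sup_{g\in\mathcal F}\Big|\sum_{i}\{g(Z_i)-Eg(Z_i)\}\Big|\Big\|_{L_p}\le C(\sqrt{nwp}+p).$$
*(ii) If $f$ is bounded, then with probability at least $1-n^{-2}$, for all $H$ with $1/n\le|H|\le1$,*
$$\|\hat f_{n,H}-f_H\|_\infty\le C\big(\sqrt{V_n(H)\log n}+V_n(H)\log n\big).$$

*Proof.* Let $D$ be the norm in (i). Symmetrize and apply (3.5) given the $Z_i$. Assumption 2, applied to their empirical measure, supplies the dense subset. As $g^2\le Cg$, we get $D\le C+C\sqrt p\,(nw+D)^{1/2}$, which implies (i).

For (ii), apply (i) to the functions $K(H^{-1}(x-\cdot))$ with $x\in\mathbb R^d$ and $|H|\le2^{-k}$. Their means are at most $2^{-k}\|f\|_\infty$. Then use (3.4) for each $k$ with $1/n\le2^{-k}\le1$. □

**Lemma 2.** *Let $E_n$ be the event that, for all $H\in\mathcal G$, both $CV_n(H)+\|f\|_2^2$ and $ISE_n(H)$ differ from $J_n(H)$ by at most $n^{-1/5}(1+V_n(H))$. Then $P(E_n)\ge1-n^{-2}$ for large $n$.*

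*Proof.* Write $U_n(g)=\{n(n-1)\}^{-1}\sum_{i\ne j}g(X_i-X_j)$. Then
$$\begin{aligned}CV_n(H)&=V_n(H)+(1-n^{-1})U_n((K*K)_H)-2U_n(K_H),\\ ISE_n(H)&=V_n(H)+(1-n^{-1})U_n((K*K)_H)-\frac2n\sum_if_H(X_i)+\|f\|_2^2.\end{aligned}\tag{3.6}$$
Both quantities in the lemma have mean $J_n(H)-\|f_H\|_2^2/n$.

Fix $G\in\{K,K*K\}$ and $w\in[1/n,1]$. Let $g$ range over the functions $G(H^{-1}\cdot)$ with $\min(|H|,1)\le w$, and put $\bar g=g*f$. The density of $X_1-X_2$ is bounded by $\|f\|_2^2$, and $\bar g\le\min(\|g\|_\infty,\|g\|_2\|f\|_2)$. Hence
$$m_g:=Eg(X_1-X_2)\le Cw,\qquad0\le\bar g\le C\sqrt w.$$
Let $(X_i')$ be an independent copy of $X=(X_i)$, and put $T=\sup_g\sum_{i\le n}g(X_i-X_i')$. By Lemma 1(i), $\|T\|_{L_p}\le Cnwp$. Hoeffding's decomposition reads
$$U_n(g)-m_g=\frac2n\sum_i\{\bar g(X_i)-m_g\}+\frac1{n(n-1)}\sum_{i\ne j}\pi_g(X_i,X_j),$$
where $\pi_g(x,y)=g(x-y)-\bar g(x)-\bar g(y)+m_g$.

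*The linear term.* We have $\sup_g\sum_i\bar g(X_i)^2\le C\sqrt w\,E(T\mid X)$. Symmetrize and use (3.5) given $X$. The dense subset comes from Assumption 2 for the conditional law of $X_I-X_1'$, with $I$ uniform on $\{1,\ldots,n\}$. So the supremum of the absolute value of the linear term has $L_p$ norm at most
$$Cn^{-2}+Cn^{-1}\sqrt p\,(\sqrt w\,nwp)^{1/2}\le Cp\,w\,n^{-1/4}.$$

*The degenerate term.* The decoupling inequality (de la Peña and Giné (1999), Theorem 3.1.1) bounds the $L_p$ norm of $\sup_g|\sum_{i\ne j}\pi_g(X_i,X_j)|$ by an absolute constant times the same norm with $X_j'$ in place of $X_j$. Symmetrizing in each sample bounds the latter by
$$4\Big\|\sup_g\Big|\sum_{i\ne j}\varepsilon_i\varepsilon_j'\,g(X_i-X_j')\Big|\Big\|_{L_p}.$$
Group the pairs by the value of $j-i$ modulo $n$. This bounds $\sup_g\sum_{i,j}g(X_i-X_j')$ by a sum of $n$ variables, each distributed as $T$. Now use (3.5), with Assumption 2 for the empirical measure of the differences. The supremum of the absolute value of the degenerate term has $L_p$ norm at most
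$$Cn^{-2}p\,(n^2wp)^{1/2}\le Cp^{3/2}w\,n^{-1/2}.$$

Apply (3.4) to both terms, both choices of $G$, and all $w=2^{-k}\in[1/n,1]$. Given $H$, the least such $w$ with $w\ge\min(|H|,1)$ satisfies $w/|H|\le C(1+V_n(H))$. So with probability at least $1-n^{-2}$, each random term in (3.6) is within $Cp^{3/2}n^{-1/4}(1+V_n(H))$ of its mean, for all $H$. The lemma follows. □

Define a set $\mathcal D$ of orthogonal projections as follows. For scalar bandwidths $\mathcal D=\{I\}$. For vector bandwidths it consists of the projections on the coordinate axes. For matrix bandwidths it consists of the projections on all lines through $0$. In each case, if $H\in\mathcal G$ and $\Pi\in\mathcal D$, then $H(I+\Pi)\in\mathcal G$ and $|I+\Pi|\ge2$.

**Lemma 3.** *There is a nonrandom sequence $r_n\to0$ such that the following holds for large $n$. On $E_n$ the minimum of $CV_n$ is attained, $\|\hat H_n\|\le r_n$, $\hat V_n\le r_n$, and*
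$$B(\hat H_n(I+\Pi))-B(\hat H_n)\ge\hat V_n/2-4n^{-1/5}\quad\text{for all }\Pi\in\mathcal D.\tag{3.7}$$
*Moreover,*
$$\hat V_n\le2\Delta_n+8n^{-1/5}\ \text{ on }E_n,\qquad\hat V_{2n}\ge\Delta_n-4n^{-1/5}\ \text{ on }E_{2n}.\tag{3.8}$$

*Proof.* Put $\epsilon=n^{-1/5}$. On $E_n$,
$$(1-\epsilon)J_n-\epsilon\le CV_n+\|f\|_2^2\le(1+\epsilon)J_n+\epsilon .$$
By (3.2), for large $n$ every $H$ with $CV_n(H)\le\inf CV_n+\epsilon$ satisfies
$$B(H)+V_n(H)\le M_n+4\epsilon.\tag{3.9}$$

Next, $B(H_k)\to0$ implies $\|H_k\|\to0$. Otherwise, along a subsequence, $\|H_k\|\ge c$ and $H_k/\|H_k\|$ has a nonzero limit. Then $\liminf\|H_k^T\xi\|>0$ for almost every $\xi$, and Fatou's lemma in (3.1) gives a contradiction.

So (3.9) forces $\|H\|\le r_n$ and $V_n(H)\le r_n$ for some nonrandom $r_n\to0$. These inequalities define a compact subset of $\mathcal G$. As $CV_n$ is continuous, its minimum is attained.

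Finally, (3.7) and (3.8) follow from (3.9) and the inequalities
$$M_n\le B(\hat H_n(I+\Pi))+\hat V_n/2,\qquad M_{2n}\le B(\hat H_n)+\hat V_n/2,\qquad M_n\le B(\hat H_{2n})+2\hat V_{2n}.\quad\square$$

The set in the next lemma does not depend on $n$.

**Lemma 4.** *Let $0<t,\delta\le1/2$ and*
$$\mathcal S(t)=\{H\in\mathcal G:\ B(H(I+\Pi))-B(H)\ge t\text{ for all }\Pi\in\mathcal D\}.$$
*Every subset of $\mathcal S(t)$ has a $\delta$-net with at most $(t\delta)^{-C}$ elements.*

*Proof.* By Assumption 1, $\varphi$ is Lipschitz and $|\varphi(\eta)|\le C/\|\eta\|$. Since $\|\eta+\Pi\eta\|\ge\|\eta\|$,
$$|\Phi(\eta+\Pi\eta)-\Phi(\eta)|\le C\min\{1,\ \|\Pi\eta\|,\ 1/\|\eta\|\}.$$
Let $H\in\mathcal S(t)$ and $s=ct$, with $c$ small. By (3.1), the frequencies with $\|\Pi H^T\xi\|<s$ or $\|H^T\xi\|>1/s$ contribute at most $Cs\|f\|_2^2\le t/2$ to $B(H(I+\Pi))-B(H)$. The other frequencies contribute at least $t/2$, and the integrand is bounded. Hence
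$$\mu\{\xi:\ \|\Pi H^T\xi\|\ge s,\ \|H^T\xi\|\le1/s\}\ge s\quad\text{for all }\Pi\in\mathcal D.\tag{3.10}$$

We attach to each $H\in\mathcal S(t)$ a set $\Omega_H$ of tuples $(\xi_1,\ldots,\xi_d)\in(\mathbb R^d)^d$ such that
$$\mu^{\otimes d}(\Omega_H)\ge s^d,\qquad\Omega_H\cap\Omega_{H'}\ne\emptyset\ \Longrightarrow\ \|H^{-1}H'\|\le Cs^{-2d}.\tag{3.11}$$
For scalar bandwidths $H=hI$, require $s\le h\|\xi_j\|\le1/s$ for all $j$. For vector bandwidths $H=\mathrm{diag}(h_1,\ldots,h_d)$, require $s\le h_j|\xi_{jj}|\le1/s$ for all $j$, where $\xi_{jj}$ is the $j$th coordinate of $\xi_j$. In both cases (3.11) is immediate from (3.10).

For matrix bandwidths put $\eta_j=H^T\xi_j$. Require, for every $j$, that $\|\eta_j\|\le1/s$ and that $\eta_j$ be at distance at least $s$ from the span of $\eta_1,\ldots,\eta_{j-1}$. Given $\xi_1,\ldots,\xi_{j-1}$, apply (3.10) to a line orthogonal to that span. The admissible $\xi_j$ then have measure at least $s$, and Fubini's theorem gives $\mu^{\otimes d}(\Omega_H)\ge s^d$.

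On $\Omega_H$, the matrix $Y$ with columns $\eta_j$ satisfies $\|Y\|\le\sqrt d/s$ and $|Y|\ge s^d$. So $\|Y^{-1}\|\le Cs^{1-2d}$. If the same tuple lies in $\Omega_{H'}$, with matrix $Y'$, then $(H^{-1}H')^T=Y'Y^{-1}$. This proves (3.11).

Now take a maximal family in $\mathcal S(t)$ whose sets $\Omega_H$ are pairwise disjoint. It has at most $(\|f\|_2^2/s)^d$ members. For every $H\in\mathcal S(t)$, the set $\Omega_H$ meets $\Omega_{H_*}$ for some member $H_*$. Apply (N) around each $H_*$, with $\Lambda=Cs^{-2d}$. □

The next lemma is a fluctuation bound of the type found by Erdős and Rényi (1970), made uniform in the bandwidth.

**Lemma 5.** *Let $f$ be uniformly continuous, $F=\|f\|_\infty$, $L>0$ and $r_n\to0$. With probability tending to one, every $H\in\mathcal G$ with $\|H\|\le r_n$ and $n|H|\le L\log n$ satisfies*
$$\|\hat f_{n,H}\|_\infty\ge F+\sqrt{RF/(40L)}.$$

*Proof.* Put $\theta=\sqrt{R/(10LF)}$, so that the claimed bound is $(1+\theta/2)F$. Since $\|\hat f_{n,H}\|_\infty\ge\|K\|_\infty/(n|H|)$, we may restrict attention to $n|H|\ge\nu$, for a fixed $\nu>0$.

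Choose $a<a'<F$ with $(1+\theta)a>(1+\theta/2)F$, and a cube $D$ on which $f\ge a'$. Let $N$ be an independent Poisson variable with mean $na/a'$. Thinning $\{X_1,\ldots,X_N\}$ gives a Poisson process of constant intensity $na$ on $D$. With probability tending to one $N\le n$, and this process is then contained in the sample.

Let $g$ be $K$ times the indicator of $[-\rho,\rho)^d$, with $\rho$ so large that $\int g\ge1-\theta$ and $\int g^2\ge R/2$. Let $S_\lambda$ be the sum of $g$ over a Poisson process of intensity $\lambda$. For $u\ge0$,
$$\log Ee^{uS_1}=\int(e^{ug}-1)\ge u(1-\theta)+u^2R/4 .$$
So the Cramér transform of $S_1$ at $b\ge1$ is at most $(b-1+\theta)^2/R$. Apply the lower bound in Cramér's theorem to $S_{\lfloor\lambda\rfloor}$, with $b$ slightly above $1+\theta$. For large $\lambda$ this gives
$$P(S_\lambda\ge(1+\theta)\lambda)\ge c\exp(-5\theta^2\lambda/R).$$
After decreasing $c$ this holds for all $\lambda\ge a\nu$, because $S_{a\nu}$ is unbounded. For $\lambda=na|H|\le FL\log n$, the right side is at least $cn^{-1/2}$.

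Fix $H$. The cells $y-H[-\rho,\rho)^d$, $y\in H(2\rho\mathbb Z^d)$, tile $\mathbb R^d$ and have diameter $O(r_n)$. So at least $cn/\log n$ of them lie in $D$. For these $y$, the sums of $g(H^{-1}(y-\cdot))$ over the thinned process are independent copies of $S_\lambda$. Except with probability $\exp(-c\sqrt n/\log n)$, one of them is at least $(1+\theta)\lambda$. On $\{N\le n\}$ we then have $\hat f_{n,H}(y)\ge(1+\theta)a$.

By (N) with $H_*=I$, the bandwidths under consideration have an $n^{-2}$-net with at most $n^C$ elements. Take a union bound over this net. By (3.3), passing from the net to any other such $H$ changes the estimator by $O(1/n)$ in sup-norm. □

**Lemma 6.** *Suppose that $\ell=\infty$, or that $\gamma=\infty$ and $\ell>0$. There are $f\in\mathcal P(\omega,\gamma)$ and positive sequences $t_k,b_k\to0$ such that*

*(i) $\liminf b_k\log(1/t_k)$ is positive, and is infinite if $\ell=\infty$;*

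*(ii) for large $k$, $B(H)\ge cb_k$ whenever $\|H\|\ge t_k$;*

*(iii) $B(\tau t_kI)\le(C\tau^2+o(1))b_k$, uniformly in $0<\tau\le1$.*

*Proof.* Given $t_k$, put $a_k=\omega(t_k)$. Let $\rho_k=(2^{-k}/a_k)^{1/(d+\gamma)}$ if $\gamma<\infty$, and $\rho_k=1$ if $\gamma=\infty$. Put $b_k=a_k^2\rho_k^d$. This equals $\omega(t_k)^{1/\kappa}$ times a factor depending only on $k$.

Take a sequence $t\downarrow0$ that realizes $\ell$. Along it $\omega(t)\to0$ and $\omega(t)/t\to\infty$. So we can choose $t_k\le1/2$ from it inductively, with $a_k\le2^{-k}$ and, for $k\ge2$,
$$t_k\le t_{k-1}^2,\qquad a_k\le a_{k-1}/2,\qquad a_k/t_k\ge2a_{k-1}/t_{k-1},\qquad b_k\le2^{-k}b_{k-1}.$$
We also arrange that $b_k\log(1/t_k)$ is at least $k$ if $\ell=\infty$, and at least $\ell^2/2$ otherwise. Then (i) holds and $\rho_k\ge1$.

Fix a smooth compactly supported density $\psi$. With a normalizing constant $c_*$, define
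$$g_k(x)=a_k\,\psi(x/\rho_k)\Big\{d+\sum_{j=1}^d\cos(x_j/t_k)\Big\},\qquad f=c_*\sum_kg_k .$$
If $\gamma<\infty$, then $\int(1+\|x\|^\gamma)g_k\le Ca_k\rho_k^{d+\gamma}=C2^{-k}$. If $\gamma=\infty$, then $f$ is bounded with compact support. For $s=\|x-y\|$,
$$|f(x)-f(y)|\le C\sum_{t_k\le s}a_k+Cs\sum_{t_k>s}a_k/t_k\le C\omega(s),$$
because both sums are dominated by geometric series and $\omega(t)/t$ is nonincreasing. Thus $f\in\mathcal P(\omega,\gamma)$.

We have $\|g_k\|_2\le C\sqrt{b_k}$ and $\|\nabla g_k\|_2\le C\sqrt{b_k}/t_k$. So $u_k=\sum_{i<k}g_i$ and $w_k=\sum_{i>k}g_i$ satisfy
$$t_k\|\nabla u_k\|_2\le C\sqrt{t_k}=o(\sqrt{b_k}),\qquad\|w_k\|_2=o(\sqrt{b_k}).\tag{3.12}$$
Now (iii) follows from the bound $\|K_{hI}*g-g\|_2\le\min\{Ch\|\nabla g\|_2,\,2\|g\|_2\}$.

For (ii), let $e_1,\ldots,e_d$ be the standard basis, and let $D_j$ be the unit ball around $e_j/t_k$. The Fourier transform of $g_k$ is a combination, with coefficients $d$ and $1/2$, of translates of $a_k\rho_k^d\varphi_\psi(\rho_k\xi)$ centred at $0$ and at the points $\pm e_i/t_k$. Here $\varphi_\psi$ is the characteristic function of $\psi$. On $D_j$, the translate centred there has $L_2$ norm at least $c\sqrt{b_k}$, and the others have norm $o(\sqrt{b_k})$. By (3.12), the transforms of $u_k$ and $w_k$ also have norm $o(\sqrt{b_k})$ on $D_j$. Hence $\mu(D_j)\ge cb_k$ for every $j$.

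If $\|H\|\ge t_k$, choose $j$ with $\|H^Te_j\|\ge\|H\|/\sqrt d$. For $\xi\in D_j$ and large $k$,
$$\|H^T\xi\|\ge\|H\|\Big(\frac1{t_k\sqrt d}-1\Big)\ge\frac1{2\sqrt d}.$$
So $\Phi(H^T\xi)\ge c$ on $D_j$, and (3.1) gives (ii). □

### 3.2 Proof of Theorems

*Proof of Theorem 1.* By Lemma 2, almost surely $E_n$ holds for all large $n$. Lemma 3 then gives the first assertion.

Let $x$ be regular. There is $r\in(0,1]$ such that $W_H*f(x)\le C$ for all $H\in\mathcal G$ with $\|H\|\le r$. For large $k$ and $t=2^{-k}$, put
$$\mathcal T_k=\{H\in\mathcal G:\ \|H\|\le r,\text{ and either }H\in\mathcal S(t/4)\text{ or }|H|\ge t^6\}.$$
By Lemma 4 and (N), $\mathcal T_k$ has a $t$-net $\mathcal N_k$ with at most $2^{Ck}$ elements.

Fix $H_0\in\mathcal N_k$ and $G\in\{K,W\}$. The variables $Y_i=G(H_0^{-1}(x-X_i))$ are bounded by $C$, and $EY_i^2\le C|H_0|$. Put $N=2R/(t|H_0|)$. For $\lambda\ge1$, the maximal form of Bernstein's inequality gives
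$$P\Big(\max_{n\le N}\Big|\sum_{i\le n}(Y_i-EY_i)\Big|>\lambda\sqrt{k/t}\Big)\le2\exp\Big(-\frac{c\lambda^2k}{1+\lambda\sqrt{kt}}\Big)\le2e^{-c\lambda k}.$$
Fix $\lambda$ so large that these probabilities are summable over $k$ and $H_0\in\mathcal N_k$. Almost surely, none of these events occurs for large $k$.

For such $k$, let $H\in\mathcal T_k$ and let $n$ be any integer with $t\le V_n(H)<2t$. Let $H_0$ be a net point for $H$. By (3.3), $n\le N$ and $n|H_0|\ge R/(4t)$. Using (3.3) again,
$$\begin{aligned}|\hat f_{n,H}(x)-f_H(x)|&\le|\hat f_{n,H_0}(x)-f_{H_0}(x)|+Ct\Big\{\frac1n\sum_{i\le n}W_{H_0}(x-X_i)+W_{H_0}*f(x)\Big\}\\&\le C\sqrt{kt}.\end{aligned}\tag{3.13}$$

Now define $k=k(n)$ by $t\le\hat V_n<2t$. By Lemma 3, $k(n)\to\infty$. We claim that $\hat H_n\in\mathcal T_k$ for large $n$. If $\hat V_n\ge n^{-1/6}$, the right side of (3.7) is at least $t/4$, so $\hat H_n\in\mathcal S(t/4)$. If $\hat V_n<n^{-1/6}$, then $|\hat H_n|\ge1/n>t^6$. In both cases $\|\hat H_n\|\le r$, which proves the claim.

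Since $\hat V_n=R/N_n$, (3.13) gives the stated rate. Finally, $f_{\hat H_n}(x)\to f(x)$ because $x$ is regular and $K\le CW$. □

*Proof of Corollary 1.* In (i), continuity points are regular by dominated convergence.

For (ii) we use the argument of Jessen, Marcinkiewicz and Zygmund (1935). Since $W(z)\le C\prod_j(1+|z_j|)^{-1-1/d}$, we have $W_H*|g|\le C\mathcal M_1\cdots\mathcal M_dg$ for diagonal $H$. Here $\mathcal M_j$ is the Hardy–Littlewood maximal operator in the $j$th variable, which is bounded on $L_2$. Write $f=f_0+g$, with $f_0$ continuous and compactly supported. The upper limit of the integral defining regularity is at most $C(\mathcal M_1\cdots\mathcal M_dg+|g|)(x)$. The $L_2$ norm of this bound can be made arbitrarily small. So almost every point is regular, and Fubini's theorem gives (ii). □

*Proof of Proposition 1.* Let $f(x)=(1-a)x^{-a}$ on $(0,1)$, with $1/2<a<1/q$. The integral $\int(2K-K*K)(z)|z|^{1-2a}dz$ tends to $1$ as $a\downarrow1/2$, so we may choose $a$ to make it positive. The density of $X_1-X_2$ is at most $c_a|z|^{1-2a}$, and is equivalent to this bound as $z\to0$. For $G\in\{K,K*K\}$ it follows that, as $h\to0$,
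$$EU_n(G_h)\sim c_ah^{1-2a}\int G(z)|z|^{1-2a}dz,\qquad\operatorname{Var}U_n(G_h)\le Ch^{1-2a}\Big(\frac{h^{-a}}n+\frac1{n^2h}\Big).$$
The variance bound uses $G_h*f\le Ch^{-a}$.

Choose $1<b'<b<1/(2-2a)$, and put $h_0=n^{-b}$ and $s=n^{-b'}$. By (3.6) and Chebyshev's inequality, $CV_n(h_0)/h_0^{1-2a}$ tends in probability to a negative constant.

On the other hand, $CV_n(h)\ge-2U_n(K_h)$. For $u\le h\le2u$ we have $K_h(z)\le Cu^{-1}(1+|z|/u)^{-3}$. Summing over $u=s,2s,4s,\ldots$ gives
$$E\sup_{h\ge s}U_n(K_h)\le Cs^{1-2a}=o(h_0^{1-2a}).$$
Also $CV_n(h)\to\infty$ as $h\to0$, almost surely. So with probability tending to one, a minimizer exists and is less than $s$. In that case $\hat f_n(x)\le Cs^2n^{-1}\sum_i|X_i-x|^{-3}$.

Since $f$ is bounded near $x$, the last sum is $O_P(n^3)$. Indeed, all the distances exceed $\epsilon/n$ except with probability $O(\epsilon)$, and the sum over such distances has mean $O(n^3/\epsilon^2)$. Hence $\hat f_n(x)=O_P(n^2s^2)=o_P(1)$. □

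*Proof of Theorem 2.* By Lemmas 1–3, for large $n$ and with probability at least $1-2n^{-2}$,
$$\|\hat f_n-f\|_\infty\le C(\sqrt{\beta_n}+\beta_n)+\sup_{\|H\|\le r_n}\|f_H-f\|_\infty,\qquad\beta_n=(2\Delta_n+8n^{-1/5})\log n.\tag{3.14}$$
The supremum tends to zero by uniform continuity. So (c) implies (b), and clearly (b) implies (a).

If (c) fails, then $\Delta_n\ge c/\log n$ for infinitely many $n$. By (3.8) there is $L$ such that $2n|\hat H_{2n}|\le L\log(2n)$ on $E_{2n}$, for all large $n$ of this kind. Also $\|\hat H_{2n}\|\le r_{2n}$ on $E_{2n}$. Lemma 5 shows that (a) fails. □

*Proof of Corollary 2.* For $2^k\le n<2^{k+1}$ we have $\Delta_n\le\delta_k:=M_{2^k}-M_{2^{k+2}}$, and $\sum_k\delta_k<\infty$. Choose $\epsilon_k\downarrow0$ with $\sum_k\delta_k/\epsilon_k<\infty$. Let $\mathcal E$ be the union of the blocks $[2^k,2^{k+1})$ for which $k\delta_k>\epsilon_k$. The sum of $1/k$ over these blocks is finite, so $\sum_{\mathcal E}1/(n\log n)<\infty$. Outside $\mathcal E$ we have $\beta_n\to0$. Now apply (3.14) and the Borel–Cantelli lemma. □

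*Proof of Theorem 3.* *Sufficiency.* Let $f\in\mathcal P(\omega,\gamma)$ and $h=n^{-1/(2d)}$. By concavity, $\omega(h\|z\|)\le(1+\|z\|)\omega(h)$. Hence $\|f_{hI}-f\|_\infty\le C\omega(h)$. Splitting the integral $B(hI)$ at $\|x\|=\rho\ge1$ gives
$$B(hI)\le C\omega(h)^2\rho^d+C\omega(h)\{P(\|X_1\|>\rho/2)+h\}.$$
If $\gamma=\infty$, a large fixed $\rho$ gives $B(hI)\le C\omega(h)^2+Ch$.

If $\gamma<\infty$, then $P(\|X_1\|>\rho/2)=o(\rho^{-\gamma})$. Take $\rho=\eta\,\omega(h)^{-1/(d+\gamma)}$, with $\eta>0$ fixed but arbitrarily small. This gives $B(hI)=o(\omega(h)^{1/\kappa})+O(h)$.

In both cases the condition on $\ell$ yields $0\le\Delta_n\le M_n\le B(hI)+Rn^{-1/2}=o(1/\log n)$, which is (c).

*Necessity.* Take $f$ from Lemma 6, and put $n_k=\lceil t_k^{-d}/b_k\rceil$. If $\|H\|\ge t_k$, then $B(H)\ge cb_k$. Otherwise $|H|\le t_k^d$, so $V_{n_k}(H)\ge Rb_k/2$. Since $1/n_k=o(b_k)$, (3.2) gives $M_{n_k}\ge c_0b_k$ for some $c_0>0$ and all large $k$.

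Lemma 6(iii) with $\tau=q^{-1/(d+2)}$ gives, uniformly in the integer $q\ge1$,
$$M_{qn_k}\le\big(Cq^{-2/(d+2)}+o(1)\big)b_k.\tag{3.15}$$
Fix $q=2^m$ so large that the right side is eventually below $c_0b_k/2$. Then one of the integers $n=2^in_k$, $0\le i<m$, satisfies $\Delta_n\ge c_0b_k/(2m)$. As $n\ge1/t_k$, Lemma 6(i) shows that (c) fails. □

*Proof of Theorem 4.* Keep $f$ and $n_k$ as above. Put $q_k=\lceil\{b_k\log(1/t_k)\}^{1/2}\rceil$, which tends to infinity, and take $n=q_kn_k$. By (3.15), $M_n=o(b_k)$. On $E_n$,
$$B(\tilde H_n)\le ISE_n(\tilde H_n)+n^{-1/5}=o_P(b_k).$$
By Lemma 6(ii), $\|\tilde H_n\|<t_k$ with probability tending to one. In that case $n|\tilde H_n|\le2q_k/b_k=o(\log n)$. So Lemma 5 applies with every $L>0$, and $\|\hat f_{n,\tilde H_n}\|_\infty\to\infty$ in probability. □

*Proof of Theorem 5.* Almost surely, $E_n$ and the event in Lemma 1(ii) hold for all large $n$. On these events $\delta_n:=\|\tilde f_n-f\|_\infty\to0$. Lemmas 1 and 3 also give $\|\hat f_n-f\|_\infty\to0$ along those $n$ with $N_n\ge(\log n)^2$. It remains to consider $N_n<(\log n)^2$.

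On the same events $\tilde f_n$ and $\hat f_n$ are bounded by $C\log n$. Each $f_n^\delta$ lies between them, and $f_n^\delta=\hat f_n$ once $\delta\ge C\log n$. So there are $O(n\log n)$ distinct candidates $g$. Apply Hoeffding's inequality given $X_1,\ldots,X_n$, and then the Borel–Cantelli lemma. Almost surely, for large $n$, all candidates satisfy
$$\big|\Gamma(g)+\|f\|_2^2-\|g-f\|_2^2\big|\le\tfrac12(\log n)^{-3}.$$

If $\delta\ge\delta_n$, then $|f_n^\delta-f|\le|\hat f_n-f|$ everywhere. Hence $\hat\delta\le\delta_n+1/n$, and so $\|f_n^*-f\|_\infty\le2\delta_n+1/n\to0$. The definition of $\hat\delta$ also gives
$$\|f_n^*-f\|_2^2\le\|\hat f_n-f\|_2^2+2(\log n)^{-3}.$$
On $E_n$ we have $\|\hat f_n-f\|_2^2\ge\hat V_n-2n^{-1/5}\ge c(\log n)^{-2}$. So the last term in the display is $o(\|\hat f_n-f\|_2^2)$. □
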